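\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cA}{{\mathcal A}_1}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Pure Greedy Algorithm with Few Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how often the coefficients of the Pure Greedy Algorithm must be corrected to obtain the optimal rate on the convex hull of a dictionary. With $K$ corrections in $m$ steps, the best worst-case error in a Hilbert space is, up to constant factors, $m^{-1/2+\Theta(1/\ln(3+K/\ln m))}$. The lower bound allows arbitrary adaptive refitting of all coefficients. The upper bound only rescales the most recent terms, and it extends to Banach spaces.
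\end{abstract}

\maketitle

\section{Introduction}

A greedy algorithm approximates an element $f$ of a Hilbert or Banach space by selecting elements of a dictionary $\cD$ one at a time. The Pure Greedy Algorithm ({\bf PGA}), or Matching Pursuit \cite{MZ}, gives each selected element a coefficient and never changes it. The other standard algorithms follow each such step by a \emph{correction}, that is, by a change of the coefficients computed so far. The usual test for all of them is the class $\cA(\cD)$ generated by the convex hull of $\pm\cD$. In a Hilbert space, the best rate of $m$-term approximation valid on this class for all dictionaries is $m^{-1/2}$.

Without corrections this rate is lost. DeVore and Temlyakov \cite{DT} proved the rate $m^{-1/6}$ for the {\bf PGA}. It was improved in \cite{KT}, and then by Sil'nichenko \cite{S} to $m^{-\alpha_*}$, where $\alpha_*\approx0.182$. After the lower bounds of \cite{LT,L}, Klusowski and Siegel \cite{KS} showed that the exponent $\alpha_*$ is sharp.

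With a correction at every step the rate $m^{-1/2}$ is recovered. This holds for the Relaxed and the Orthogonal Greedy Algorithms, see \cite{J,DT}. Petrova \cite{P} showed that it is enough to multiply the approximant by the best scalar, which gives the Rescaled Pure Greedy Algorithm ({\bf RPGA}). Related rescalings are used in boosting \cite{MRS,LWX}, and a common analysis of several such algorithms in Banach spaces is given in \cite{DeT}.

These results show that each correction can be very simple. The purpose of this paper is to find out how many corrections are needed. Let $E(m,K)$ be the smallest error that can be guaranteed on the unit ball of $\cA(\cD)$ by $m$ steps of the {\bf PGA} and at most $K$ corrections. A correction may change all coefficients in any way, and its time may be chosen adaptively. The results above bound $E(m,K)$ by a multiple of $\min\{K^{-1/2},m^{-\alpha_*}\}$ for $K\le m$, and we know of no earlier estimate that is better between the two extremes. We prove that for all $m\ge2$ and $K\ge0$,
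\begin{equation}\label{main}
\frac1{5000}\,m^{-\frac12+\frac{\kappa}{75}}\le E(m,K)\le 6\,m^{-\frac12+4\kappa},
\qquad \kappa:=\frac{1}{\ln(3+K/\ln m)}.
\end{equation}
We do not determine the best multiple of $\kappa$ in the exponent. Still, for a budget $K=K(m)$, the estimate locates two thresholds exactly.
\begin{itemize}
\item The rate $m^{-1/2+o(1)}$ can be attained if and only if $K(m)/\ln m\to\infty$.
\item The rate ${\mathcal O}(m^{-1/2})$ can be attained if and only if $K(m)\ge m^\delta$ for some $\delta>0$ and all large $m$.
\end{itemize}
In particular, ${\mathcal O}(\ln m)$ corrections raise the exponent from $0.182$ to any prescribed number below $1/2$. On the other hand, $m^{o(1)}$ corrections never give the optimal rate, even if each is a complete least squares fit.

The corrections in the upper bound are multiplications by a scalar, as in the {\bf RPGA}, but they act only on the most recent terms. This difference matters. We show that the rescaling of \cite{P} gives the optimal rate only if it is applied at a positive proportion of all steps.

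The paper is organized as follows. Section \ref{prel} contains the definitions. In \S\ref{H} we describe the new algorithm in a Hilbert space and estimate its error. In \S\ref{low} we prove the lower bound and obtain \eqref{main}. Rescaling of the whole approximant is treated in \S\ref{whole}, and the weak version of the algorithm for Banach spaces in \S\ref{B}.

\section{Notation and Preliminaries}\label{prel}

All spaces are real. A dictionary $\cD$ in a Hilbert space $H$, or in a Banach space $X$, is a set of unit vectors with dense span. Let $|f|_{\cA}$ be the infimum of those $M$ for which $f$ lies in the closed convex hull of $\pm M\cD$, and let $\cA(\cD)$ be the set on which this norm is finite. For every continuous linear functional $F$,
\begin{equation}\label{dual}
|F(f)|\le|f|_{\cA}\sup_{\vp\in\cD}|F(\vp)|,\qquad\text{and hence}\qquad \|f\|\le|f|_{\cA}.
\end{equation}

Let $f\in H$ and $f_0:=0$. The $n$-th \emph{pure step} selects $\vp_n\in\cD$ which maximizes $|\lan f-f_{n-1},\vp\ran|$, and forms
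$$
\hat f_n:=f_{n-1}+\lambda_n\vp_n,\qquad \lambda_n:=\lan f-f_{n-1},\vp_n\ran .
$$
As usual, we assume that a maximizer exists. The step lowers the squared error by $\lambda_n^2$. We then either put $f_n:=\hat f_n$, or make a \emph{correction}, which means that $f_n$ is some other element of
$$
V_n:=\spn\{\vp_1,\dots,\vp_n\}.
$$
A \emph{rule} is any family of maps which determine $f_n\in V_n$ from $f,\vp_1,\dots,\vp_n$. No restriction is placed on their computational cost. We define
$$
E(m,K):=\inf\ \sup\ \|f-f_m\|.
$$
The infimum is over all rules that make at most $K$ corrections in the first $m$ steps. The supremum is over all $H$ and $\cD$, all $f$ with $|f|_{\cA}\le1$, and all choices of maximizers.

The following known result is used only in \S\ref{whole}.

\begin{theorem}[{\cite[Theorem 1]{KS}}]\label{ks}
For every $\alpha>\alpha_*$ there are a dictionary $\cD^0$ in a Hilbert space $H^0$, an element $y\in\cA(\cD^0)$ and $c>0$, such that the residuals $y_n$ of the {\bf PGA} applied to $y$ satisfy $\|y_n\|\ge c(n+1)^{-\alpha}$ for all $n\ge0$.
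\end{theorem}

\section{The Hilbert space case}\label{H}

The Tail Rescaled Pure Greedy Algorithm ({\bf TRPGA}) depends on an integer $b\ge2$. It starts from the approximant $0$ and works in stages $i=0,1,\dots$.

\bigskip
\noindent{\bf TRPGA($b,\cD$), Stage $i$:}
\begin{itemize}
\item {\bf Start}: Freeze the current approximant, and let $u$ be its residual. The terms added during this stage form the \emph{tail} $T$. Thus $T=0$ at first, and the residual is always $u-T$.
\item {\bf Round $j$}, for $j=1,\dots,J$, where $J:=2b$: Replace $T$ by $(1-1/j)T$. Then make pure steps as long as
$$
\lan u-T,u\ran>\frac{\|u\|^2}{2j}.
$$
\item {\bf Padding}: Make pure steps as long as the total number of steps, counted over all stages, is less than $b^{i+1}$.
\item If the residual becomes zero at any time, stop and keep the approximant $f$.
\end{itemize}
\bigskip

We denote by $f_m$ the approximant just before step $m+1$. The factor $1-1/j$ is that of the Relaxed Greedy Algorithm \cite{J,DT}. Here, however, it acts only on the tail, and $j$ counts rounds, each of which may contain very many steps. The padding serves only to limit the number of stages. The algorithm does not use the value of $|f|_{\cA}$.

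\begin{theorem}\label{upper}
Let $f\in\cA(\cD)\subset H$ and $m\ge1$. The {\bf TRPGA($b,\cD$)} makes at most $2b(1+\log_bm)$ corrections in the first $m$ steps, and
$$
\|f-f_m\|\le6\,|f|_{\cA}\,m^{-\frac12+\frac{\ln5}{\ln b}}.
$$
\end{theorem}

\begin{proof}
Stage $i\ge1$ begins only after $b^i$ steps, and each stage has at most $2b$ rescalings. This gives the first statement.

For the second one we follow both the norm and the $\cA$-norm of the residual, as in \cite{DT}. Consider one stage, put $a:=\|u\|^2$, and let $B\ge|u|_{\cA}$. In round $j$, set $x:=j(u-T)$. The rescaling at the start of a round replaces $x$ by $x+u$, much as in herding \cite{W}. A pure step with coefficient $\lambda$ replaces $x$ by $x-\mu\vp$, where $\mu:=j\lambda=\lan x,\vp\ran$.

The first round starts with $x=u$. Each round ends with $\lan x,u\ran\le a/2$, so that $\|x+u\|^2\le\|x\|^2+2a$. Hence, at every moment of round $j$,
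\begin{equation}\label{energy}
\|x\|^2+\sum\mu^2\le(2j-1)a,
\end{equation}
where the sum is over the steps made so far in this stage. By \eqref{dual}, each of these steps has $|\mu|>a/(2B)$. Therefore their number $n$ and the current error $\eps=\|x\|/j$ satisfy
\begin{equation}\label{count}
n\le\frac{8jB^2}{a},\qquad \eps^2\le\min\Big\{a,\frac{2a}{j}\Big\}.
\end{equation}
In particular, every round ends. After round $J$ we have $\eps^2\le a/b$ and $JT=\sum\mu\vp$. Thus
\begin{equation}\label{tail}
|T|_{\cA}\le\frac1J\sum|\mu|\le\frac1J\cdot\frac{2B}{a}\sum\mu^2\le4B.
\end{equation}

Let $M:=|f|_{\cA}$, and let $a_i,B_i$ refer to stage $i$. We have shown that $a_{i+1}\le a_i/b\le b^{-i-1}M^2$. The padding of stage $i$ has at most $b^{i+1}$ steps, and their coefficients satisfy $\sum\lambda^2\le b^{-i-1}M^2$. So they satisfy $\sum|\lambda|\le M$. By \eqref{tail} we may take $B_0=M$ and $B_{i+1}=5B_i+M$, which gives $B_i\le\frac54\,5^iM$.

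Now consider a moment of stage $i$ at which $m$ steps have been made and the error is $\eps$. For each $k\le i$, the rounds of stage $k$ have used at most $16B_k^2/\eps^2$ steps. If these rounds are still in progress, this is \eqref{count}. If they are complete, it follows from \eqref{count} with $j=2b$ and from $\eps^2\le a_k/b$. If the latest padding step belongs to stage $k$, then all paddings together have used at most $b^{k+1}\le M^2/\eps^2$ steps. Therefore
\begin{equation}\label{total}
m\eps^2\le M^2+16\sum_{k\le i}B_k^2\le28\cdot25^iM^2 .
\end{equation}
Since $b^i\le m$, we have $5^i\le m^{\ln5/\ln b}$, and the theorem follows.
\end{proof}

For given $m\ge2$ and $\delta>0$, the choice $b=\lceil m^\delta\rceil$ gives the error $6\cdot5^{1/\delta}|f|_{\cA}m^{-1/2}$ with ${\mathcal O}(m^\delta)$ corrections.

\begin{remark}
For fixed $b$, each coefficient is changed fewer than $2b$ times. So the algorithm, like the {\bf PGA}, produces a series $\sum c_n\vp_n$. Its partial sums $S_m$ satisfy
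$$
\|f-S_m\|\le6\sqrt b\,|f|_{\cA}\,m^{-\frac12+\frac{\ln 5}{\ln b}}.
$$
Indeed, after a padding step $S_m$ is the current approximant. After a step in round $j$ of stage $i$, the vector $f-S_m=(1-j/J)u+(j/J)(u-T)$ has squared norm at most $a_i$. The count leading to \eqref{total} remains valid with $a_i/b$ in place of $\eps^2$, and this gives the estimate.
\end{remark}

\section{The estimate from below for arbitrary corrections}\label{low}

In this section we prove our main result.

\begin{theorem}\label{mainthm}
The estimates \eqref{main} hold for all integers $m\ge2$ and $K\ge0$.
\end{theorem}

It follows from Theorem \ref{upper} and the next statement, which says that the selected elements cannot approximate $f$ well with any coefficients.

\begin{theorem}\label{lower}
Let $Q:=10^{10}$, and let $m\ge1$ and $K,\ell\ge0$ be integers with
\begin{equation}\label{ell}
Q^\ell\binom{K+\ell}{\ell}\le m.
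\end{equation}
For every rule with at most $K$ corrections there are a dictionary in $\ell_2$, and an element $f$ which is the mean of two dictionary elements, such that a realization of the algorithm satisfies
$$
\dist(f,V_m)\ge\frac1{3000}\Big(\frac32\Big)^{\ell}m^{-1/2}.
$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{mainthm}]
Put $z:=K/\ln m$. If $z<100$, then $4\kappa>1/2$, and the upper bound holds because the error of the {\bf PGA} is at most $1$. If $z\ge100$, we use Theorem \ref{upper} with $b:=\lfloor z/6\rfloor\ge z/7$. The number of corrections is at most $4b\log_2m\le K$. Also $b^2\ge z+3$, so that $\ln5/\ln b\le4\kappa$.

For the lower bound, put $\ell_0:=\kappa\ln m/30$ and $\ell:=\lfloor\ell_0\rfloor$. Then $1+K/\ell_0=1+30z/\kappa\le30\exp(2/\kappa)$. The function $s\mapsto s\ln(1+K/s)$ is nondecreasing and $\kappa<1$. The standard bound for binomial coefficients therefore gives
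$$
\ln\Big(Q^\ell\binom{K+\ell}{\ell}\Big)\le\ell_0\big(1+\ln Q+\ln(1+K/\ell_0)\big)\le\ell_0(28+2/\kappa)\le\ln m.
$$
So Theorem \ref{lower} applies, and $(3/2)^\ell\ge\frac23m^{\kappa/75}$.
\end{proof}

We turn to Theorem \ref{lower}. The dictionary is built while the algorithm runs, in the manner of the resisting oracles of \cite{NY}. As in \cite{LT,L,KS}, each new element is close to a new basis vector. Those papers prescribe the remaining part of the element by a formula suited to one trajectory. We must be able to continue from any residual that a correction may produce. So we obtain this part from a proximal step, see \cite{R}, for the norm generated by the earlier elements.

Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, and let $H_n:=\spn\{e_0,\dots,e_n\}$. Put
$$
\eta:=10^{-3},\qquad\tau:=1-\eta,\qquad\tau_t:=\tau+\frac{\eta}{t+1},\qquad g_0:=\eta e_0,\qquad f:=\tau g_0 .
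$$
The vector $g_0$ is auxiliary and will not belong to the dictionary. We construct unit vectors $g_1,g_2,\dots$ and write
$$
C_n:=\operatorname{conv}\{\pm g_0,\dots,\pm g_n\},\qquad N_n(x):=\max_{0\le i\le n}|\lan x,g_i\ran|=\max_{w\in C_n}\lan x,w\ran .
$$
For $i\ge1$ they will have the form
\begin{equation}\label{form}
g_i=v_i+z_i,\quad v_i\in C_{i-1},\quad z_i=\xi_ie_i-\beta_ie_{i-1},\quad 0\le\beta_i\le0.01,\quad0.99\le\xi_i\le1 .
\end{equation}
Thus $g_0,\dots,g_n$ is a basis of $H_n$.

Suppose that $g_1,\dots,g_n$ have been constructed before step $t$. Let $x:=f-f_{t-1}\in H_n$ and $\nu:=N_n(x)$. The coefficient of $g_0$ in $x$ is $\tau$, so $\nu>0$. A \emph{run} starts with a step of type (O) below and lasts until the next correction. At first no run is in progress. We define $\vp_t$ as follows.

\begin{itemize}
\item {\bf (W)} No run is in progress, $n\ge1$, and $\max_{1\le i\le n}|\lan x,g_i\ran|\ge\tau_t|\lan x,g_0\ran|$. Then $\vp_t$ is any of $g_1,\dots,g_n$ that attains this maximum.
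\item {\bf (O)} No run is in progress and (W) does not apply. Then
$$
\vp_t=g_{n+1}:=\sign(\lan x,g_0\ran)\,\tau_tg_0+\xi_{n+1}e_{n+1}.
$$
\item {\bf (R)} A run is in progress. Let $w$ be the point of $C_n$ nearest to $x/\nu$. Then
$$
\vp_t=g_{n+1}:=\tau w-\beta_{n+1}e_n+\xi_{n+1}e_{n+1},
$$
where $\beta_{n+1}$ is chosen so that $\lan x,g_{n+1}\ran=\nu/\tau$.
\end{itemize}
In (O) and (R), the first term is $v_{n+1}$, and $\xi_{n+1}>0$ is chosen so that $\|g_{n+1}\|=1$. A step of type (O) clearly satisfies \eqref{form}, with $\beta_{n+1}=0$.

\begin{lemma}\label{step}
Every step of type {\rm(R)} is well defined and satisfies \eqref{form}. If $x^+:=x-(\nu/\tau)g_{n+1}$ is the residual it produces and $\nu^+:=N_{n+1}(x^+)$, then
\begin{equation}\label{level}
\lan x^+,w\ran=\nu^+,\qquad(1-3\eta)\nu\le\nu^+\le(1-\|w\|^2)\nu .
\end{equation}
The norms $\|w\|$ do not increase along a run.
\end{lemma}

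\begin{proof}
The point $w$ minimizes over $C_n$ the function
$$
\Delta(v):=\|v\|^2+2\big(1-\lan x,v\ran/\nu\big),
$$
and both terms of $\Delta$ are nonnegative on $C_n$. We show by induction that before each step of type (R),
\begin{equation}\label{inv}
\lan x,g_n\ran=0,\qquad\lan x,e_n\ran\le-\nu/2,\qquad\min_{C_n}\Delta\le3\eta .
\end{equation}

Suppose first that the previous step was of type (O), with residual $x^-$ and sign $\sigma$. Then $\nu^-:=N_{n-1}(x^-)=\lan x^-,\sigma g_0\ran$, $x=x^--\tau_{t-1}\nu^-g_n$ and $\lan x,g_n\ran=0$. Since $|\lan g_n,g_i\ran|\le\eta$ for $i<n$, we get $\nu\le(1+\eta)\nu^-$. Hence
$$
\lan x,e_n\ran=-\tau_{t-1}\xi_n\nu^-\le-\nu/2,\qquad
\lan x,\sigma g_0\ran\ge(1-\eta^2)\nu^-\ge(1-\eta)\nu .
$$
So $\Delta(\sigma g_0)\le\eta^2+2\eta$, and \eqref{inv} holds.

Now assume \eqref{inv}. Then $\|w\|^2\le3\eta$ and $1-3\eta/2\le\lan x,w\ran/\nu\le1$. It follows that
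$$
0<\beta_{n+1}=\frac{\nu/\tau-\tau\lan x,w\ran}{-\lan x,e_n\ran}\le8\eta,\qquad\|\tau w-\beta_{n+1}e_n\|<0.07,
$$
which proves \eqref{form}.

Put $x':=x-\nu w$. Since $w$ is the nearest point, $\lan x',v-w\ran\le0$ for all $v\in C_n$. Together with $\Delta(w)\le3\eta$, this gives
$$
\nu':=N_n(x')=\lan x',w\ran=\lan x,w\ran-\nu\|w\|^2\in\big[(1-3\eta)\nu,\ (1-\|w\|^2)\nu\big].
$$
We have $|\lan x',g_n\ran|\le\nu\|w\|<\nu'$. So $\pm g_n$ cannot occur in a convex combination representing $w$, that is, $w\in C_{n-1}$. The difference $x^+-x'$ is a multiple of $z_{n+1}$, which is orthogonal to $H_{n-1}$. Hence $N_{n-1}(x^+)=\lan x^+,w\ran=\nu'$. For the two remaining vectors,
$$
|\lan x^+,g_n\ran|=\frac\nu\tau|\lan g_{n+1},g_n\ran|<\frac{0.07\nu}{\tau}<\nu',\qquad\lan x^+,g_{n+1}\ran=0 .
$$
Thus $\nu^+=\nu'$, and \eqref{level} is proved.

Finally, $\lan x^+,e_{n+1}\ran=-\xi_{n+1}\nu/\tau\le-\nu^+/2$. By \eqref{level}, the function $\Delta$ of the next step takes the value $\|w\|^2\le3\eta$ at $w$. This gives \eqref{inv} for the next step of the run, and shows that its minimizer has norm at most $\|w\|$.
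\end{proof}

Suppose that $g_1,\dots,g_{\bar n}$ have been constructed after $m$ steps. We define
$$
\cD:=\{g_1,\dots,g_{\bar n}\}\cup\Big\{f\pm\sqrt{1-\|f\|^2}\,e_{\bar n+1}\Big\}\cup\{e_i:\ i\ge\bar n+2\}.
$$
This is a dictionary in $\ell_2$, and $f$ is the mean of two of its elements.

\begin{lemma}\label{greedy}
For each $t\le m$, the element $\vp_t$ maximizes $|\lan f-f_{t-1},\vp\ran|$ over $\cD$. Ties can occur only among the choices allowed in {\rm(W)}.
\end{lemma}

\begin{proof}
Let $x,n,\nu$ refer to step $t$. Put $\lambda:=|\lan x,\vp_t\ran|$ and $\bar\nu:=\max\{\nu,\lambda\}$. In all three cases $\lambda\ge\tau_t\bar\nu$. Also $|\lan x,g_i\ran|\le\lambda$ for $1\le i\le n$, with strict inequality in (O) and (R). Every $g_i$ that exists after step $t$, including $g_0$, satisfies $|\lan x,g_i\ran|\le\bar\nu$.

Let $g_i$ be constructed at a later step. Then $z_i\perp H_n$. This is clear if $i\ge n+2$. If $i=n+1$, then step $t$ was of type (W), so $g_i$ comes from a step of type (O) and $\beta_i=0$. Since $v_i\in\tau_{t+1}C_{i-1}$, induction on $i$ gives
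$$
|\lan x,g_i\ran|=|\lan x,v_i\ran|\le\tau_{t+1}\bar\nu<\lambda .
$$
The inner products of $x$ with the other elements of $\cD$ have modulus at most $|\lan x,f\ran|\le\tau\nu<\lambda$.
\end{proof}

So the construction is a realization of the algorithm, however the ties are broken. The next lemma shows that the vectors $v_i$ quickly become short during a run, whatever residual the run starts from.

\begin{lemma}\label{speed}
For every $a>0$, a single run creates at most $17/a$ elements $g_i$ with $\|v_i\|^2\ge a$.
\end{lemma}

\begin{proof}
We may assume that $a\le1$. Number the steps of type (R) in the run by $s=1,2,\dots$. Denote by $w_s,x_s,\nu_s$ the quantities $w,x^+,\nu^+$ of step $s$, and by $\nu_0$ the value of $\nu$ at step $1$. Step $s$ has the coefficient $\lambda_s=\nu_{s-1}/\tau$.

Let $1\le s<r$. By \eqref{level} and the definition of $\nu_r$,
\begin{equation}\label{cs}
0\le\nu_s-\nu_r\le\lan x_s-x_r,w_s\ran\le\|w_s\|\,\|x_s-x_r\| .
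\end{equation}
The vector $x_s-x_r$ is the sum of the terms added at steps $s+1,\dots,r$. Therefore
$$
\|x_s-x_r\|^2=\|x_s\|^2-\|x_r\|^2-2\lan x_r,x_s-x_r\ran\le\sum_{i=s+1}^r\lambda_i(\lambda_i+2\nu_r).
$$
For $i\le r$, Lemma \ref{step} gives
$$
\tau\|w_r\|^2\lambda_i\le\nu_{i-1}-\nu_i,\qquad\lambda_i\le0.502\,(\nu_{i-1}+\nu_i).
$$
We insert these bounds and sum the telescoping series, to obtain
$$
\tau\|w_r\|^2\|x_s-x_r\|^2\le0.502\,\nu_s^2+2\nu_r\nu_s .
$$
If $\nu_r\le\nu_s/20$, this and \eqref{cs} give $0.95^2\tau\|w_r\|^2\le0.602\|w_s\|^2$. Thus
\begin{equation}\label{drop}
\nu_r\le\nu_s/20\quad\Longrightarrow\quad\|w_r\|^2\le\tfrac34\|w_s\|^2 .
\end{equation}

Let $0<d\le1$. The indices $i$ with $d\le\|w_i\|^2<4d/3$, if there are any, form an interval $[s,r]$. By \eqref{drop} and \eqref{level},
$$
1/20<\nu_r/\nu_s\le\exp(-(r-s)d).
$$
So there are at most $3/d+1\le4/d$ such indices. Summing over $d=(4/3)^ka$, $k\ge0$, we find at most $16/a$ indices with $\|w_i\|^2\ge a$. The step of type (O) adds at most one more element.
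\end{proof}

It remains to show that such elements approximate $f$ badly. The idea is to sort them into layers according to the length of $v_i$. In a linear combination of small norm, the terms in the first $j$ layers must be cancelled essentially by the next layer alone. This forces the sums of the moduli of the coefficients to grow geometrically from layer to layer.

\begin{lemma}\label{distance}
Let $g_0=\eta e_0$, and let $g_1,\dots,g_n$ satisfy \eqref{form}. Assume that $1,\dots,n$ are divided into at most $K+1$ groups of consecutive indices, each of which satisfies the conclusion of Lemma \ref{speed}. Assume also \eqref{ell}. If $x=\sum_{i=0}^nc_ig_i$ and at most $m$ of $c_1,\dots,c_n$ are nonzero, then
$$
|c_0|\le A\,(2/3)^\ell\sqrt{m+1}\,\|x\|,\qquad A:=2/\eta .
$$
\end{lemma}

\begin{proof}
We first construct test vectors. Let $0\in S\subset\{0,\dots,n\}$. Define $\psi=\psi^S=\sum_{i=0}^n\psi_ie_i$ by the conditions
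$$
\lan\psi,g_i\ran=\sign c_i\quad(i\in S),\qquad\lan\psi,z_i\ran=0\quad(i\notin S),
$$
which determine $\psi_0,\psi_1,\dots$ in turn. For $i\notin S$ we have $\lan\psi,g_i\ran=\lan\psi,v_i\ran$ with $v_i\in C_{i-1}$. Induction gives $|\lan\psi,g_i\ran|\le1$ for all $i$, and hence $|\lan\psi,z_i\ran|\le2$ for $i\ge1$. By \eqref{form},
$$
|\psi_0|\le\eta^{-1},\qquad|\psi_i|\le\eta^{-1}{\bf 1}_S(i)+\tfrac12|\psi_{i-1}|\quad(i\ge1).
$$
If $P_i$ is the orthogonal projection onto $H_i$, the triangle inequality now yields
\begin{equation}\label{psi}
\|P_i\psi^S\|\le A\,|S\cap\{0,\dots,i\}|^{1/2}.
\end{equation}
In particular, taking for $S$ the support of $(c_i)$ together with $0$, we get
\begin{equation}\label{R}
\sum_{i=0}^n|c_i|=\lan\psi^S,x\ran\le R:=A\sqrt{m+1}\,\|x\| .
\end{equation}

Next we define the layers. Let $k(i)\in\{0,\dots,K\}$ be the number of the group containing $i$, with the groups taken in their natural order, and let $k(0):=0$. Put
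$$
D_j(k):=Q^j\binom{k+j}{j},\qquad S_0:=\{0\},\qquad
S_{j+1}:=\{0\}\cup\Big\{i\ge1:\ \|v_i\|^2\ge\frac1{100A^2D_j(k(i))}\Big\}.
$$
Since $D_{j+1}(k)\ge100D_j(k)$, the sets $S_j$ increase with $j$. Moreover,
\begin{equation}\label{size}
|\{i\in S_j:\ k(i)\le k\}|\le D_j(k).
\end{equation}
This is clear for $j=0$. For $j+1$ in place of $j$, the assumption on the groups bounds the left side by
$$
1+1700A^2\sum_{k'=0}^kQ^j\binom{k'+j}{j}=1+1700A^2Q^j\binom{k+j+1}{j+1}\le D_{j+1}(k),
$$
because $1701A^2\le Q$.

Let $r\ge1$ and $i\notin S_{j+r}$. By \eqref{psi} and \eqref{size},
\begin{equation}\label{far}
|\lan\psi^{S_j},g_i\ran|\le\|P_i\psi^{S_j}\|\,\|v_i\|\le\frac1{10}\Big(\frac{D_j(k(i))}{D_{j+r-1}(k(i))}\Big)^{1/2}\le10^{-r}.
\end{equation}
The bound $|\lan\psi^{S_j},g_i\ran|\le10^{-r}$ also holds for $r=0$.

Put $B_j:=\sum_{i\in S_j}|c_i|$, and let $j<\ell$. By \eqref{ell} we have $D_j(K)\le100^{j-\ell}m$, so $\|\psi^{S_j}\|\,\|x\|\le10^{j-\ell}R$. Using \eqref{far}, we obtain
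$$
B_j=\lan\psi^{S_j},x\ran-\sum_{i\notin S_j}c_i\lan\psi^{S_j},g_i\ran
\le10^{j-\ell}R+\sum_{r\ge0}10^{-r}(B_{j+r+1}-B_{j+r}).
$$
We move the term $-B_j$ to the left and drop the other negative terms. This gives
\begin{equation}\label{rec}
2B_j\le10^{j-\ell}R+\sum_{r\ge0}10^{-r}B_{j+r+1},\qquad0\le j<\ell .
\end{equation}

We claim that $B_j\le(3/2)^{j-\ell}R$ for all $j\ge0$. For $j\ge\ell$ this follows from \eqref{R}. If $j<\ell$ and the claim holds for all larger indices, then \eqref{rec} gives
$$
2B_j\le\Big(0.15+\frac{1.5}{1-0.15}\Big)(3/2)^{j-\ell}R\le2\,(3/2)^{j-\ell}R .
$$
The claim follows by downward induction, and the case $j=0$ is the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemma \ref{greedy}, the construction is a realization of the given rule for $f$ and $\cD$. Any two runs are separated by a correction, so there are at most $K+1$ runs. For $h\in V_m$, Lemmas \ref{speed} and \ref{distance} apply to $x=f-h$, with $c_0=\tau$. Hence
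$$
\|f-h\|\ge\frac{\tau\,(3/2)^\ell}{2000\sqrt{m+1}}\ge\frac{(3/2)^\ell}{3000\sqrt m}.
$$
\end{proof}

\begin{remark}
If ties may be broken against the algorithm, the same bound holds for randomized corrections, and even for corrections computed with full knowledge of $\cD$.

To see this, put $\tau_t=\tau$ for all $t$, and grow a tree of lists from the root $(g_0)$. For every list, and every $x\ne0$ in its span to which (O) applies, form a longer list by appending the $m$ elements of an uninterrupted run started at $x$. Use for this run basis vectors that are used nowhere else, so that the space is nonseparable. Let $\cD$ consist of all appended elements and of $f\pm\sqrt{1-\|f\|^2}\,e$, where $e$ is one more basis vector.

If $x$ lies in the span of a list $(g_0,\dots,g_n)$, the induction in Lemma \ref{greedy} shows that $|\lan x,\vp\ran|\le\tau N_n(x)$ for all $\vp\in\cD$ outside the list. So the following choices are greedy for this fixed dictionary. We apply (W) to the current list. When (O) applies, we pass to the corresponding longer list and follow its last run until the next correction. Lemmas \ref{speed} and \ref{distance} then apply to the final list, whatever the corrections were.
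\end{remark}

\section{Rescaling of the whole approximant}\label{whole}

We now consider corrections of the form $f_n=s_n\hat f_n$. We call such a correction a \emph{global rescaling} if either $0\le s_n\le1$, or $s_n=\lan f,\hat f_n\ran/\|\hat f_n\|^2$, which is the choice of the {\bf RPGA}.

\begin{theorem}\label{global}
Let $\alpha_*<\alpha<1/2$. There are a dictionary $\cD$, an element $f\in\cA(\cD)$, a way of breaking ties and $c>0$, such that $m$ pure steps with any $K$ global rescalings give
$$
\|f-f_m\|\ge c\,m^{-1/2}\Big(\frac{m}{K+1}\Big)^{1/2-\alpha},\qquad m\ge1 .
$$
\end{theorem}

Thus the optimal rate requires that $K$ be of order $m$. For small $\delta>0$, the rate $m^{-1/2+\delta}$ requires $m^{1-{\mathcal O}(\delta)}$ global rescalings, while ${\mathcal O}(\ln m)$ rescalings of the tail suffice.

\begin{proof}
Take $H^0,\cD^0,y$ from Theorem \ref{ks}, with $\|y\|=1$, and let $\omega:=1/(10|y|_{\cA})\le1/10$. Add to $H^0$ two new orthonormal vectors $u,v$, and put
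$$
a_1:=\tfrac{\sqrt3}2u+\sqrt{\tfrac14-\omega^2}\,v-\omega y .
$$
Write $u-\frac{\sqrt3}2a_1=h+\frac{\sqrt3}2\omega y$ with $h\in\spn\{u,v\}$. Then $\lan h,u\ran=1/4$ and $0.49\le\|h\|\le1/2$. Let $a_2:=h/\|h\|$ and $\cD^1:=\cD^0\cup\{a_1,a_2\}$, so that $u\in\cA(\cD^1)$.

The {\bf PGA} applied to $u$ selects $a_1$, then $a_2$, and arrives at the residual $\frac{\sqrt3}2\omega y$. From there it follows the {\bf PGA} for $y$. Indeed, for $x\in H^0$ we have $\lan x,a_2\ran=0$ and, by \eqref{dual}, $|\lan x,a_1\ran|\le\frac1{10}\sup_{\vp\in\cD^0}|\lan x,\vp\ran|$. So the residuals $r_0=u,r_1,\dots$ and the numbers $\nu_n:=\sup_{\vp\in\cD^1}|\lan r_n,\vp\ran|$ satisfy
\begin{equation}\label{copy}
\|r_n\|\ge c(n+1)^{-\alpha},\qquad0\le\lan r_n,u\ran\le\sqrt2\,\nu_n .
\end{equation}

Take mutually orthogonal copies of this example, marked by superscripts $(i)$, $i\ge1$, and a unit vector $f$ orthogonal to all of them. Let $\cD$ consist of the copies of $\cD^1$ and of the vectors $d_i:=(f-u^{(i)})/\sqrt2$. Then $f\in\cA(\cD)$. We claim that the residual always has the form
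\begin{equation}\label{state}
\xi f+\sum_{i=1}^I\beta_ir^{(i)}_{n_i},\qquad\xi,\beta_i\ge0,\qquad\xi+\sum_{i=1}^I\beta_i=1,
\end{equation}
where $\sum(n_i+1)$ is the number of steps made. This holds at the start, with $I=0$.

By \eqref{copy}, the inner product of \eqref{state} with $d_i$, $i\le I$, has modulus at most $\max\{\xi/\sqrt2,\beta_i\nu_{n_i}\}$. So a pure step can be taken to be of one of two kinds. It either increases some $n_i$ by one, or it selects $d_{I+1}$, which replaces $\xi$ by $\xi/2$ and opens a new copy with weight $\xi/2$. A global rescaling has $s_n\ge0$, since $\lan f,\hat f_n\ran=1-\xi\ge0$. It multiplies each $\beta_i$ by $s_n$ and replaces $\xi$ by $1-s_n+s_n\xi=\lan f-f_n,f\ran$. This number is nonnegative if $s_n\le1$, and it equals $\|f-f_n\|^2$ for the choice of the {\bf RPGA}. The claim is proved.

The rescalings divide the $m$ steps into at most $K+1$ periods. The weights of the copies opened in one period form a geometric progression with ratio $1/2$. Let $\Lambda$ consist of the first copy opened in each period in which one is opened. Then $1\le\xi+2\sum_{i\in\Lambda}\beta_i$. The Cauchy--Schwarz inequality, \eqref{copy} and H\"older's inequality give
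$$
\|f-f_m\|^{-2}\le1+4\sum_{i\in\Lambda}\|r_{n_i}\|^{-2}\le1+C\sum_{i\in\Lambda}(n_i+1)^{2\alpha}\le C'(K+1)^{1-2\alpha}m^{2\alpha},
$$
which is the required estimate.
\end{proof}

\section{The Weak Tail Rescaled Pure Greedy Algorithm for Banach spaces}\label{B}

Let $X$ be a Banach space whose modulus of smoothness satisfies
$$
\rho(s):=\sup_{\|g\|=\|h\|=1}\tfrac12\big(\|g+sh\|+\|g-sh\|\big)-1\le\gamma s^q,\qquad1<q\le2,
$$
and put $p:=q/(q-1)$. For $x\ne0$, let $F_x$ be the functional with $\|F_x\|=1$ and $F_x(x)=\|x\|$. We use the inequality
\begin{equation}\label{smooth}
\|x+h\|\le\|x\|+F_x(h)+2\gamma\|x\|^{1-q}\|h\|^q,\qquad h\in X,
\end{equation}
see \cite[Lemma 5.1]{P} or \cite[Lemma 6.1]{T}.

Fix $t\in(0,1]$. We take the greedy step of \cite{P}, without its rescaling. For a residual $r\ne0$, this \emph{weak step} selects $\vp\in\cD$ with $|F_r(\vp)|\ge t\sup_{g\in\cD}|F_r(g)|$. It adds $\lambda\vp$ to the approximant, where $\lambda$ has the sign of $F_r(\vp)$ and
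\begin{equation}\label{lam}
|\lambda|^{q-1}=(2\gamma q)^{-1}\|r\|^{q-1}|F_r(\vp)| .
\end{equation}
By \eqref{smooth}, $\|r-\lambda\vp\|\le\|r\|-|\lambda F_r(\vp)|/p$, and therefore
\begin{equation}\label{gain}
\|r-\lambda\vp\|^q\le\|r\|^{q-1}\|r-\lambda\vp\|\le\|r\|^q-c_0|\lambda|^q,\qquad c_0:=2\gamma(q-1).
\end{equation}
Put $C_0:=(2+2\gamma)^2$ and $J_0:=\lceil C_0^{p-1}\rceil$, and let $b\ge2$ be an integer.

\bigskip
\noindent{\bf WTRPGA($t,b,\cD$), Stage $i$:}
\begin{itemize}
\item {\bf Start}: Freeze the current approximant, let $u$ be its residual, and put $T:=0$.
\item {\bf Round $j$}, for $j=1,\dots,J$, where $J:=J_0b$: Replace $T$ by $(1-1/j)T$. Then make weak steps as long as $x:=j(u-T)$ satisfies
$$
\|x\|^{q-1}F_x(u)>\tfrac12\|u\|^q .
$$
\item {\bf Padding}: Make weak steps as long as the total number of steps is less than $b^{i+1}$.
\item If the residual becomes zero at any time, stop and keep the approximant $f$.
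\end{itemize}
\bigskip

\begin{theorem}\label{banach}
There are constants $C$ and $\Gamma$, depending only on $\gamma,q,t$, with the following property. For $f\in\cA(\cD)\subset X$ and $m\ge1$, the {\bf WTRPGA($t,b,\cD$)} makes at most $J_0b(1+\log_bm)$ corrections in the first $m$ steps, and
$$
\|f-f_m\|\le C\,|f|_{\cA}\,m^{\frac1q-1+\frac{\ln\Gamma}{\ln b}} .
$$
In particular, for every $\delta>0$ and given $m$, the error ${\mathcal O}(m^{1/q-1})$ is attained with ${\mathcal O}(m^\delta)$ corrections.
\end{theorem}

\begin{proof}
The corrections are counted as in Theorem \ref{upper}. Below, $C$ denotes constants that depend only on $\gamma,q,t$. Consider one stage, and let $B\ge|u|_{\cA}$. At the end of each round,
$$
\|x+u\|^q\le\|x\|^q+C_0\|u\|^q .
$$
If $\|x\|\le\|u\|$, this follows from the triangle inequality. Otherwise $z:=\|u\|^q/\|x\|^q<1$, and \eqref{smooth} gives
$$
\|x+u\|^q\le\|x\|^q\big(1+(\tfrac12+2\gamma)z\big)^2\le\|x\|^q(1+C_0z).
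$$

A step in round $j$ replaces $x$ by $x-\mu\vp$, where $\mu:=j\lambda$. By homogeneity, \eqref{lam} and \eqref{gain} hold with $x,\mu$ in place of $r,\lambda$. Using also \eqref{dual}, we find that during round $j$,
$$
\|x\|^q+c_0\sum|\mu|^q\le C_0j\|u\|^q,\qquad|\mu|^{q-1}>\frac{t\|u\|^q}{4\gamma qB}.
$$
Hence the number $n$ of steps made so far in the stage and the current error $\eps=\|x\|/j$ satisfy
\begin{equation}\label{countB}
n\le CjB^p\|u\|^{-p},\qquad\eps^p\le J_0\|u\|^p/j .
\end{equation}
After round $J$ we have $\eps^p\le\|u\|^p/b$ and $|T|_{\cA}\le J^{-1}\sum|\mu|\le CB$.

Let $M:=|f|_{\cA}$, and let $u_i,B_i$ refer to stage $i$. The padding of stage $i$ starts with an error of at most $b^{-(i+1)/p}M$ and has at most $b^{i+1}$ steps. By \eqref{gain} and H\"older's inequality, its coefficients satisfy $\sum|\lambda|\le c_0^{-1/q}M$. So we may take $B_i=\Gamma^iM$ with a suitable $\Gamma\ge2$.

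Consider a moment of stage $i$ with $m$ steps made and error $\eps$. If the rounds of stage $k\le i$ are complete, then $\eps^p\le J_0\|u_k\|^p/b\le J_0b^{-k-1}M^p$. Together with \eqref{countB}, this shows that the rounds of each stage $k\le i$ have used at most $CB_k^p/\eps^p$ steps, and all paddings at most $J_0M^p/\eps^p$ steps. Therefore $m\eps^p\le C\Gamma^{ip}M^p$. Since $b^i\le m$ and $1/p=1-1/q$, the error estimate follows. The last statement is the case $b=\max\{2,\lceil m^\delta\rceil\}$.
\end{proof}

\end{document}
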